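# Passivity-Tested Anchor Tracking for Byzantine-Resilient Federated Learning with an Instance-Optimal Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalty-based federated learning with heterogeneous data, compressed uploads, and an unknown number $B$ of Byzantine workers. The best known guarantee for this problem, due to Dong, has the error floor $\lambda^2B^2G/\delta_0$, where $\lambda\sqrt G$ bounds the penalty gradient and $\delta_0$ is the modulus of the server regularizer. We replace it by the exact floor $\Gamma$ of the given instance, namely the largest objective gap that $B$ workers can cause by fabricating their data. No algorithm that converges without attacks has a smaller floor, on any instance. The floor $\Gamma$ never exceeds $\lambda^2B^2G/(2\delta_0)$, and it stays bounded as $\delta_0\to0$ under an honest majority. Our server freezes every worker whose penalty gradients have a sufficiently negative covariance with the server iterates. With any contractive compressor and gradient noise of bounded variance, its output after $K$ slots minimizes a statically poisoned objective up to $\mathcal O(\ln^3K/K)$, using $\mathcal O(\ln K)$ expected uploads per worker. We also give an instance with $N$ identical honest workers and one attacker, where our limiting gap is at most $1/(N+2)$ while the gap of Dong's algorithm has limit superior at least $1/120$.

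## I. Introduction

In federated learning (FL), a server trains a model from data that remain with the workers. Some workers may send arbitrary messages, and the uplinks are often too slow for dense vectors. Penalty-based methods [2], [3] address the first difficulty by tying each local model to the server model through a penalty with a bounded gradient. Dong [1] recently made them compatible with every contractive compressor. For $N$ honest workers among $Q=N+B$ and any fixed $\theta>0$, Theorem 1 of [1] bounds the expected objective gap after $K$ slots by

$$
D_K\le(1+\theta)\frac{\lambda^2B^2G}{\delta_0}+\mathcal O\Big(\frac{Q^2\lambda^2G}{\delta_0K}+\sum_{n=1}^N\frac{\sigma_n^2}{\delta_nK}\Big)+\mathcal O\Big(\frac{\ln K}{K^2}\Big). \tag{1}
$$

The floor in (1) relies on the server regularizer alone, so it does not improve when honest workers are added. A sharper analysis cannot remove this defect: one attacker can drive the algorithm of [1] into resonance (Section V).

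A norm bound limits the size of a Byzantine contribution but not its timing. We therefore constrain the timing as well. The gradients of a convex function have nonnegative covariance with the points at which they are evaluated, a property known in control theory as passivity. We design honest workers that remain almost passive despite acceleration, noise, and compression, and let the server demand the same of every worker. Any attack then has the effect of one constant vector.

### A. Related Works

*Byzantine resilience.* The penalty formulation originates in RSA [2], was accelerated in FRPG [3], and was combined with compressed tracking in [1]. For the consensus loss, order-optimal floors are known under an honest majority and a heterogeneity bound [4]–[6], neither of which is assumed here. Recent accelerated methods for inexact gradients [7], [8] turn a gradient error of size $s$ into a floor of order $s^2$ divided by the global modulus. For the present problem this is again $\mathcal O(\lambda^2B^2G/\delta_0)$. The constant $1/2$ is familiar from unaccelerated gradient descent with a bounded bias [9]. All of these floors are worst-case quantities.

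*Data poisoning and consistency tests.* Farhadkhani et al. [10] showed for penalized FL that a *converging* gradient attack can be imitated by data poisoning. This is the closest antecedent of our reduction, and Theorem 2(a) uses their idea. Our upper bound covers attacks that do not converge, and comes with a rate. Alistarh et al. [11] also monitor running inner products of gradients and iterates. They compare these across workers, which requires a common data distribution, whereas we test each worker on its own. Our test is inspired by the passivity observer of [12] and is related to accuracy certificates [13].

*Compression and gradient estimation.* We use error feedback [14], compressed differences [15], and repeated compression [16] within a three-sequence accelerated scheme [17]. Gradients are estimated by a median of means [18] followed by truncation, as in [19]. Our addition is a truncation radius that shrinks with the momentum of the worker.

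### B. Our Contributions

- We lower the floor in (1) to the instance-wise floor $\Gamma$. The algorithm needs neither the value of $B$ nor an honest majority.
- The same algorithm satisfies $D_K\le\lambda^2B^2G/(2\delta_0)+\mathcal O(\sum_n\sigma_n^2/(\delta_nK))$ up to a remainder of any prescribed polynomial order. Thus the terms $Q^2\lambda^2G/(\delta_0K)$ and $\ln K/K^2$ of (1) disappear. With exact gradients and deterministic compressors, convergence is linear at an accelerated rate.
- We prove that $\Gamma$ is optimal on every instance among algorithms that converge without attacks. For $B\le N$, the worst-case constant $1/2$ and the order of the noise term are optimal among all algorithms.

**Organization.** Section II states the problem and defines $\Gamma$. Sections III and IV present the algorithm and its guarantees. Section V separates it from the algorithm of [1], and Section VI concludes. Proofs are in the appendices.

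## II. Problem Description and Preliminaries

### A. Penalty-Based Federated Learning

We use the model of [1]. Workers $1,\dots,N$ are honest and hold losses $f_n$ on $\mathbb R^d$. The server holds $f_0$, and we place the origin at the minimizer of $f_0$. For $w=(w_0,\dots,w_N)$ and $\lambda>0$, the objective is

$$
F(w)=f_0(w_0)+\sum_{n=1}^N\psi_n(w_0,w_n),\qquad \psi_n(x,y):=f_n(y)+\lambda p(x-y).
$$

Its minimizer is $u^*$. For an output $\hat w$ after $K$ slots, let $D_K:=\mathbb EF(\hat w)-F(u^*)$.

**Assumption 1 (Losses).** Each $f_n$, $0\le n\le N$, is $L_n$-smooth and $\delta_n$-strongly convex, with $\delta_n>0$.

**Assumption 2 (Penalty).** The function $p$ is convex and differentiable, with $\nabla p(0)=0$ and $\|\nabla p\|^2\le G$.

**Assumption 3 (Noise).** At any point determined by the past, the stochastic gradient of honest worker $n$ is conditionally unbiased with conditional variance at most $\sigma_n^2$.

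**Assumption 4 (Compression).** For any input $z$ determined by the past, the compressor of an honest worker satisfies $\mathbb E[\|\mathcal C(z)-z\|^2\mid\text{past}]\le(1-\gamma)\|z\|^2$, where $\gamma\in(0,1]$.

Write $r:=\lambda\sqrt G$. Assumption 2 holds with $G=1$ for the Huber penalty adopted in [1], which equals $\|y\|^2/(2\mu)$ for $\|y\|\le\mu$ and $\|y\|-\mu/2$ otherwise.

In one slot, a worker may evaluate one stochastic gradient and upload one compressed vector, and the server may broadcast one vector. The algorithm is given $\gamma$ and constants satisfying

$$
\kappa\ge L_n/\delta_n,\qquad \nu\ge\sigma_n^2/\delta_n,\qquad \Lambda\ge\|\nabla f_n(0)\|^2/\delta_n\qquad(1\le n\le N).
$$

Each honest worker knows its $\delta_n$ and $\sigma_n$. Remark 1 removes most of this prior knowledge.

### B. Threat Model

The Byzantine workers act jointly and see the whole history, including the samples drawn so far. They may send any finite vectors and announce any positive values of $\delta_n$. Absent or malformed uploads count as zero. The server is trusted, identities are fixed, and honest links are reliable and synchronous.

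### C. The Instance-Wise Floor

Let $u(b)$ minimize the tilted objective $F_b(w):=F(w)+\langle b,w_0\rangle$, and define

$$
\mathcal X:=\{u_0(b):\|b\|\le Br\},\qquad \Gamma(s):=\max_{\|b\|\le s}F(u(b))-F(u^*).
$$

By strong convexity, $u(\cdot)$ is Lipschitz, so $\Gamma(\cdot)$ is continuous. The instance-wise floor is $\Gamma(Br)$.

**Lemma 1 (Size of the floor).** We have $\Gamma(Br)\le\lambda^2B^2G/(2\delta_0)$. For the Huber penalty, two further bounds hold.

(a) Let $x_n^\circ$ minimize $f_n$, and let $R:=\frac1N\sum_{n=1}^N\big(2\|x_n^\circ\|+\frac{\lambda}{2\delta_n}+\frac\mu2\big)$. If $B<N$, then $\Gamma(B\lambda)\le2\lambda BNR/(N-B)$.

(b) Suppose $N'$ honest workers satisfy $\|\nabla f_n(u_n^*)\|\le\lambda/2$, $\delta_n\ge\delta>0$, and $L_n\le L$. If $B\le N'\delta/(2L)$, then

$$
\Gamma(B\lambda)\le\frac{\lambda^2B^2}{2\,[\delta_0+N'/(1/\delta+\mu/\lambda)]}.
$$

Both bounds remain finite as $\delta_0\to0$, and the second decays as $1/N'$. The next lemma converts accuracy for a tilted objective into a bound on the true gap.

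**Lemma 2 (From tilt to gap).** For any $w$, $\theta>0$, and $\|b\|\le s$,

$$
F(w)-F(u^*)\le\Gamma((1+\theta)s)+(1+1/\theta)\,[F_b(w)-F_b(u(b))].
$$

## III. Passivity-Tested Anchor Tracking

### A. Frames and Weights

Fix an integer $\ell\ge1$ and a horizon

$$
K\ge162\sqrt\kappa\,\ell^2/\gamma. \tag{2}
$$

Set

$$
\beta=\frac1{8\sqrt\kappa},\quad \alpha_n=\frac{\delta_n}{4\beta},\quad T=\Big\lceil\frac\ell\beta\Big\rceil,\quad \tau=2\Lambda e^{-\ell}+\frac{4\cdot10^5\,\ell^3\nu}{K}.
$$

Let $A_t=(1-\beta)^{T-t}$, $\pi_0=A_0$, and $\pi_t=\beta A_t=A_t-A_{t-1}$ for $t\ge1$. Then $A_0\le e^{-\ell}$ and $A_T=1$. Comparison with $\int_0^1a^{-1/2}da$ gives

$$
\sum_{t=1}^T\pi_tA_t^{-1/2}\le2. \tag{3}
$$

The algorithm runs $T$ frames. Frame $t$ has $2m_t$ sampling slots and $J$ upload slots, where

$$
m_t=\ell\big\lceil\beta K\sqrt{A_t}/(8\ell)\big\rceil,\qquad J=\lceil(\ell+5)/\gamma\rceil.
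$$

By (3), the total is at most $K/2+T(2\ell+J)\le K/2+81\sqrt\kappa\ell^2/\gamma\le K$ slots.

A bar denotes the running mean $\bar x_t=A_t^{-1}\sum_{j=0}^t\pi_jx_j=(1-\beta)\bar x_{t-1}+\beta x_t$. For any two sequences, comparing increments in $t$ gives the standard identity

$$
\operatorname{Cov}_t(g,x):=\sum_{j=0}^t\pi_j\langle g_j,x_j-\bar x_t\rangle=(1-\beta)\sum_{j=1}^t\pi_j\langle g_j-\bar g_{j-1},x_j-\bar x_{j-1}\rangle. \tag{4}
$$

All iterates and states below equal zero at $t=0$.

### B. Gradient Estimates and Compressed Anchors

In frame $t$, honest worker $n$ forms its query point, momentum, and noise level as

$$
u_{n,t}=(1-\beta)\bar y_{n,t-1}+\beta v_{n,t-1},\quad q_{n,t}=v_{n,t-1}-\bar y_{n,t-1},\quad \varsigma_{n,t}^2=\frac{8\sigma_n^2}{\beta K\sqrt{A_t}}\ge\frac{\sigma_n^2}{m_t}.
$$

It draws two batches of $m_t$ stochastic gradients at $u_{n,t}$ and splits the first into $\ell$ equal blocks. The *center* $o_{n,t}$ is the block mean around which the smallest ball contains more than half of the block means. With $M_{n,t}$ the mean of the second batch and $\Pi_\rho$ the projection onto the ball of radius $\rho$, the estimate is

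$$
\tilde\nabla_{n,t}=o_{n,t}+\Pi_{\rho_{n,t}}(M_{n,t}-o_{n,t}),\qquad
\rho_{n,t}=\max\Big\{36\sqrt\ell\,\varsigma_{n,t},\ \frac{9\varsigma_{n,t}^2}{\sqrt\beta\,\varsigma_{n,t}+\delta_n\|q_{n,t}\|}\Big\}. \tag{5}
$$

If $\sigma_n=0$, the worker uses its exact gradient. The *anchor* is

$$
a_{n,t}=v_{n,t-1}-(\tilde\nabla_{n,t}-\delta_nu_{n,t})/\alpha_n. \tag{6}
$$

The server and the worker share a copy $\hat a_n$, which starts the frame at $\hat a_{n,t-1}$. In each upload slot the worker sends $\mathcal C(a_{n,t}-\hat a_n)$, and both sides add it to the copy. The worker stops after $J$ slots, or as soon as

$$
\|\hat a_n-a_{n,t}\|\le\tfrac18\|a_{n,t}-\hat a_{n,t-1}\|. \tag{7}
$$

The resulting copy is $\hat a_{n,t}$. For a Byzantine worker it may be arbitrary.

### C. Server Update and Passivity Test

For a candidate point $x$, define

$$
Y_{n,t}(x)=\arg\min_y\Big\{\frac{\alpha_n}2\|y-\hat a_{n,t}\|^2+\frac{\delta_n}2\|y\|^2+\lambda p(x-y)\Big\}.
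$$

All workers are initially *active*. The server finds $x_t$ such that

$$
\nabla f_0(x_t)+\sum_{n=1}^Qg_{n,t}=0,\qquad
g_{n,t}=\begin{cases}\lambda\nabla p(x_t-Y_{n,t}(x_t)),&n\text{ active},\\ \bar g_{n,t-1},&n\text{ frozen}.\end{cases} \tag{8}
$$

This is the stationarity condition of a strongly convex function known to the server, so it has a unique solution. Moreover, $\|g_{n,t}\|\le r$ for every worker. For the Huber penalty, (8) is a regularized Huber location estimate.

**Algorithm 1.** For $t=1,\dots,T$:

1. Each honest worker computes (5) and (6) and uploads its anchor as described above.
2. The server solves (8). If some active workers have $\operatorname{Cov}_t(g_n,x)<-\tau$, it freezes them permanently and repeats this step.
3. The server broadcasts $x_t$. Each honest worker sets $y_{n,t}=Y_{n,t}(x_t)$ and $v_{n,t}=y_{n,t}-(\hat a_{n,t}-a_{n,t})$.

The output is $\hat w=(\bar x_T,\bar y_{1,T},\dots,\bar y_{N,T})$, except that a local model of norm above $2(r+\sqrt{\delta_n\Lambda})/\delta_n$ is reset to zero.

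The server solves (8) at most $T+Q$ times. By (4), the covariance of a frozen worker no longer changes. Hence, on every sample path,

$$
\operatorname{Cov}_T(g_n,x)\ge-\tau,\qquad n=1,\dots,Q. \tag{9}
$$

## IV. Convergence Analysis

### A. Preliminary Results

Assumptions 1–4 and (2) are in force throughout. Let $\Delta_{n,t}=\tilde\nabla_{n,t}-\nabla f_n(u_{n,t})$, and let $\mathcal G_t$ be the history just before the second batch of frame $t$. Call a center *accurate* if it is within $18\sqrt\ell\,\varsigma_{n,t}$ of $\nabla f_n(u_{n,t})$.

**Lemma 3 (One frame).** Fix an honest worker and a frame, and drop their indices.

(a) The center is inaccurate with probability at most $e^{-\ell}$.

(b) If $\sigma>0$ and the center is accurate, then $\Delta$ lies in a $\mathcal G$-measurable ball of radius $\rho$ that contains the origin, and

$$
\mathbb E[\|\Delta\|^2\mid\mathcal G]\le\varsigma^2,\qquad \|\mathbb E[\Delta\mid\mathcal G]\|\le(\sqrt\beta\varsigma+\delta\|q\|)/18.
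$$

(c) Condition (7) fails with probability at most $e^{-\ell}$, and the expected number of uploads is at most $7/\gamma$.

For the analysis we introduce a *repaired run*, which differs from Algorithm 1 in three ways. An inaccurate honest center is replaced by the true gradient. An honest copy that ends a frame in violation of (7) is replaced by the true anchor. Honest workers are never frozen.

**Lemma 4 (Honest workers are almost passive).** In the repaired run, there are random variables $Z_{n,t}$, given in (19) and determined before $x_t$ is chosen, with the following property. For every honest $n$, every choice of $x_t$, and all $x,y$,

$$
A_t[\psi_n(\bar x_t,\bar y_{n,t})-\psi_n(x,y)]\le\sum_{j=0}^t\pi_j\langle g_{n,j},x_j-x\rangle+Z_{n,t}. \tag{10}
$$

In particular, the choice $(x,y)=(\bar x_t,\bar y_{n,t})$ gives $\operatorname{Cov}_t(g_n,x)\ge-Z_{n,t}$.

**Lemma 5 (Size of the deficit).** In the repaired run,

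$$
\mathbb EZ_{n,T}\le2\Lambda e^{-\ell}+\frac{168\sigma_n^2}{\delta_nK},\qquad \mathbb P\Big(\max_{1\le t\le T}Z_{n,t}>\tau\Big)\le(2T+3)e^{-\ell}.
$$

Neither lemma requires the server iterates to move slowly. The compression error is absorbed by the descent of the worker itself, however the attackers move the server.

### B. Main Results

Define

$$
\bar D=\frac{2Q^2r^2}{\delta_0}+9\kappa^2\sum_{n=1}^N\Big(\frac{r^2}{\delta_n}+\Lambda\Big),\qquad
\varepsilon_K=\frac{168}K\sum_{n=1}^N\frac{\sigma_n^2}{\delta_n}+6NT\bar D\,e^{-\ell}.
$$

**Theorem 1.** Suppose Assumptions 1–4 and (2) hold. For every $B\ge0$ and every attack on Algorithm 1, the random vector $b=\sum_{n>N}\bar g_{n,T}$ satisfies $\|b\|\le\lambda B\sqrt G$ and

$$
\mathbb E[F_b(\hat w)-F_b(u(b))]\le\varepsilon_K+B\tau. \tag{11}
$$

For every $\theta>0$, the objective gap satisfies both

$$
D_K\le\Gamma\big((1+\theta)\lambda B\sqrt G\big)+(1+1/\theta)(\varepsilon_K+B\tau) \tag{12}
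$$

and

$$
D_K\le\frac{\lambda^2B^2G}{2\delta_0}+\varepsilon_K. \tag{13}
$$

Each honest worker makes at most $63\sqrt\kappa\,\ell/\gamma$ compressed uploads in expectation.

Take $\ell=\lceil c\ln K\rceil$ for a fixed $c\ge3$. The second term of $\varepsilon_K$ is then $\mathcal O(\ln K/K^c)$, and $\tau=\mathcal O(\ln^3K/K)$. Letting $K\to\infty$ and then $\theta\downarrow0$ gives, uniformly over attacks,

$$
\limsup_{K\to\infty}D_K\le\Gamma(\lambda B\sqrt G). \tag{14}
$$

The compressor affects only (2) and the number of uploads. That number is $\mathcal O(\ln K)$, compared with the bound $\mathcal O(\sqrt{K\ln K})$ for the lazy variant in [1].

**Corollary 1 (Linear convergence).** Suppose the gradients are exact and the contraction in Assumption 4 holds surely. Use frames with one sampling slot and $J=\lceil5/\gamma\rceil$, and set $T=\lfloor\gamma K/7\rfloor$ and $\tau=2\Lambda A_0$. If $T\ge1$, then on every sample path

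$$
F_b(\hat w)-F_b(u(b))\le2Q\Lambda\exp\Big(-\frac{\lfloor\gamma K/7\rfloor}{8\sqrt\kappa}\Big).
$$

The exponent does not involve $\delta_0$, $\lambda$, $Q$, or the smoothness of the penalty.

For the lower bounds, call an algorithm *consistent* if its server model converges in probability to the penalized optimum whenever all $Q$ workers are honest and satisfy Assumptions 1–4. The algorithm of [1] is consistent by (1).

**Theorem 2.** Let $p$ be the Huber penalty and $B\ge1$.

(a) Fix any consistent algorithm, any honest instance, and any $x\in\mathcal X$. The Byzantine workers can make the server model converge in probability to $x$ by following the algorithm with fabricated quadratic losses. For a suitable $x$, this gives $\liminf_KD_K\ge\Gamma(\lambda B)$.

(b) Let $B\le N$, $d=1$, and $f_0(x)=\delta_0x^2/2$. Consider quadratic local losses of modulus $\delta$, with Gaussian gradient noise of variance $\sigma^2$. For every $K$ and every algorithm, even one that knows $B$, the supremum of $D_K$ over such instances and all attacks is at least

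$$
\frac{\lambda^2B^2}{2\delta_0}+\frac{N\sigma^2}{2\delta K}.
$$

Part (a) matches (14), and part (b) matches the floor of (13) exactly and its noise term in order. Furthermore, (11) implies $\mathbb E\operatorname{dist}(\bar x_T,\mathcal X)^2\le2(\varepsilon_K+B\tau)/\delta_0$. Our server model is thus asymptotically confined to the points that can be forced on every consistent algorithm. Since it is also bounded, its worst-case limit is optimal among such algorithms for any continuous error measure, including the consensus loss.

**Remark 1 (Unknown constants).** One may set $\kappa=\nu=\Lambda=1/\gamma=\ln K$ and use $\nu\delta_n$ in place of $\sigma_n^2$. On each fixed instance these are valid bounds for all large $K$. This version needs only $K$ and the moduli $\delta_n$, is consistent, and satisfies (14).

**Remark 2 (Costs).** Unlike [1], we fix the horizon, require (2), and assume that the server solves (8) exactly. Our numerical constants are also larger: the noise coefficient is $168$ rather than $7/3$. We do not claim that the factor $\ell^3$ in $\tau$ is necessary.

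## V. Comparison on a Homogeneous Example

We compare the two algorithms analytically. Let $d=1$ and $f_n(x)=x^2/2$ for $n=0,\dots,N$. Use the Huber penalty with $\lambda=\mu=1$, exact gradients, full uploads, zero initialization, and $B=1$.

For $|b|\le1$, we have $u_0(b)=-2b/(N+2)$ and $u_n(b)=u_0(b)/2$. Hence $\Gamma(1)=1/(N+2)$, which bounds our limiting gap under every attack.

**Proposition 1.** In the algorithm of [1], let the Byzantine worker set its server-side state in slot $k$ to $\cos(\omega\ln k)$, where $\omega^2=14(N+1)$. Then $\limsup_kD_k\ge1/120$ for every $N\ge1$.

The ratio between the actual floors of the two algorithms is therefore at least $(N+2)/120$, even with identical and perfectly conditioned losses.

## VI. Concluding Remarks

One scalar test per worker reduces arbitrary Byzantine behavior to static data poisoning in compressed, stochastic, penalty-based FL. The resulting floor is optimal on every instance among consistent algorithms, and it can be smaller than that of [1] by an unbounded factor. Our results are theoretical and rely on convexity. Practical constants, the logarithms in $\tau$, and an empirical evaluation are left for future work.

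## Appendix A. Proofs of Lemmas 1 and 2

Let $\phi_n(x)=\min_y\psi_n(x,y)$ and $\Phi=f_0+\sum_{n=1}^N\phi_n$. Each $\phi_n$ is convex and differentiable, with gradient $\lambda\nabla p(x-y)$ at the minimizing $y$. Moreover, $F(u(b))=\Phi(u_0(b))$ and $\nabla\Phi(u_0(b))=-b$.

*Proof of Lemma 1.* The first bound follows from the $\delta_0$-strong convexity of $\Phi$.

For (a), use $\|z\|-\mu/2\le p(z)\le\|z\|$ and the strong convexity of $f_n$ to obtain

$$
\phi_n(x)\ge f_n(x_n^\circ)+\lambda\|x-x_n^\circ\|-\frac{\lambda^2}{2\delta_n}-\frac{\lambda\mu}2,\qquad \phi_n(0)\le f_n(x_n^\circ)+\lambda\|x_n^\circ\|.
$$

Thus $\Phi(x)-\Phi(0)\ge N\lambda(\|x\|-R)$. Every $x\in\mathcal X$ also satisfies $\Phi(x)-\Phi(0)\le B\lambda\|x\|$, so $\|x\|\le NR/(N-B)$. Since $u_0^*\in\mathcal X$ and $\Phi(x)-\Phi(u_0^*)\le B\lambda\|x-u_0^*\|$, the claim follows.

For (b), let $\underline c=(1/\delta+\mu/\lambda)^{-1}$ and $\bar c=(1/L+\mu/\lambda)^{-1}$, so that $\underline c/\bar c\ge\delta/L$. For each of the $N'$ workers, the Moreau envelope $E_n(x)=\min_y\{f_n(y)+\frac\lambda{2\mu}\|x-y\|^2\}$ is $\underline c$-strongly convex and $\bar c$-smooth. The optimality conditions of the two inner problems show that $\nabla E_n=\nabla\phi_n$ wherever $\|\nabla E_n\|\le\lambda$ or $\|\nabla\phi_n\|<\lambda$.

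Since $\nabla\phi_n(u_0^*)=\nabla f_n(u_n^*)$ has norm at most $\lambda/2$, the gradients agree on the ball of radius $\lambda/(2\bar c)$ around $u_0^*$. On this ball, $\Phi$ is $(\delta_0+N'\underline c)$-strongly convex. Outside it, monotonicity along rays gives $\|\nabla\Phi\|\ge(\delta_0+N'\underline c)\lambda/(2\bar c)>B\lambda$. Hence $\mathcal X$ lies in the ball, and strong convexity on the ball gives (b). ∎

*Proof of Lemma 2.* We use an Ekeland-type argument. Let $u'$ minimize $F(u)+(1+\theta)s\|u_0-w_0\|$ over $u$. Its optimality condition gives $u'=u(b')$ for some $\|b'\|\le(1+\theta)s$, so $F(u')-F(u^*)\le\Gamma((1+\theta)s)$. Comparison with $w$ gives $(1+\theta)s\|u_0'-w_0\|\le F(w)-F(u')$. Therefore

$$
F_b(w)-F_b(u(b))\ge F(w)-F(u')-s\|u_0'-w_0\|\ge\frac\theta{1+\theta}[F(w)-F(u')].
$$

Adding the bounds on $F(w)-F(u')$ and $F(u')-F(u^*)$ finishes the proof. ∎

## Appendix B. Proof of Lemma 3

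(a) Given the earlier blocks, a block mean has error above $6\sqrt\ell\varsigma$ with probability at most $1/36$. At least half of the blocks do so with probability at most $2^\ell36^{-\ell/2}\le e^{-\ell}$. Otherwise, the selected ball has radius at most $12\sqrt\ell\varsigma$ and contains a block mean with error at most $6\sqrt\ell\varsigma$. The center is then accurate.

(b) The estimate is the projection of $M$ onto the ball of radius $\rho$ around $o$. This ball contains the ball of radius $\rho/2$ around $\nabla f(u)$, which gives the first claim. With $X=M-\nabla f(u)$, it also gives

$$
\|\Delta\|\le\|X\|,\qquad \|\Delta-X\|\le(\|X\|-\rho/2)_+\le\|X\|^2/(2\rho).
$$

Given $\mathcal G$, the vector $X$ has mean zero and second moment at most $\varsigma^2$. So the bias is at most $\varsigma^2/(2\rho)$, and (5) gives the stated bound.

(c) By Assumption 4 and Markov's inequality, the probability that (7) has not been reached after $i$ uploads is at most $64(1-\gamma)^i$. For $i=J$, this is at most $64e^{-\ell-5}\le e^{-\ell}$. The expected number of uploads is at most $\sum_{i\ge0}\min\{1,64(1-\gamma)^i\}\le\lceil5/\gamma\rceil+1/\gamma\le7/\gamma$. ∎

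## Appendix C. Proof of Lemma 4

Drop the worker index and put $L=\kappa\delta$. The function $h=f-\frac\delta2\|\cdot\|^2$ is convex and $L$-smooth. For $j\ge1$, define

$$
e_j=\hat a_j-a_j=y_j-v_j,\qquad s_j=y_j-v_{j-1},\qquad \eta_j=\nabla h(u_j)-\nabla h(\bar y_{j-1}).
$$

Then $\bar y_j-u_j=\beta s_j$. The optimality condition for $y_j$ and (6) give

$$
\nabla h(u_j)+\delta y_j=g_j-\Delta_j+\alpha(v_{j-1}-v_j). \tag{15}
$$

*Step 1: descent in one frame.* Apply the smoothness upper bound for $h$ at $u_j$, and write $\bar y_j-u_j=(1-\beta)(\bar y_{j-1}-u_j)+\beta(y_j-u_j)$. For the first part use

$$
h(u_j)+\langle\nabla h(u_j),\bar y_{j-1}-u_j\rangle\le h(\bar y_{j-1})-\|\eta_j\|^2/(2L).
$$

For the second part use convexity of $h$ at $y$. Adding the convexity inequality for $\frac\delta2\|\bar y_j\|^2$, we obtain

$$
\begin{aligned}
f(\bar y_j)-f(y)\le{}&(1-\beta)[f(\bar y_{j-1})-f(y)]+\beta\langle\nabla h(u_j)+\delta y_j,y_j-y\rangle\\
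&-\frac{\beta\delta}2\|y_j-y\|^2+\frac\delta{128}\|s_j\|^2-\frac7{16L}\|\eta_j\|^2,
\end{aligned}
$$

where we used $L\beta^2=\delta/64$ and $\beta\le1/8$. Substitute (15), and use $\alpha\beta=\delta/4$ together with

$$
2\langle v_{j-1}-v_j,y_j-y\rangle=\|v_{j-1}-y\|^2-\|v_j-y\|^2-\|s_j\|^2+\|e_j\|^2.
$$

We also have $\frac{\beta\delta}8\|v_{j-1}-y\|^2\le\frac{\beta\delta}4\|y_j-y\|^2+\frac\delta{32}\|s_j\|^2$. Hence $P_j:=f(\bar y_j)-f(y)+\frac\delta8\|v_j-y\|^2$ satisfies

$$
\begin{aligned}
P_j\le{}&(1-\beta)P_{j-1}+\beta\langle g_j-\Delta_j,y_j-y\rangle-\frac{\beta\delta}4\|y_j-y\|^2\\
&-\frac{11\delta}{128}\|s_j\|^2-\frac7{16L}\|\eta_j\|^2+\frac\delta8\|e_j\|^2.
\end{aligned}\tag{16}
$$

*Step 2: absorbing the compression error.* Set $s_0=e_0=\eta_0=u_0=0$ and $\Delta_0=-\nabla f(0)$. For every $j\ge1$, (6) gives

$$
a_j-\hat a_{j-1}=s_{j-1}-2e_{j-1}-\frac{\eta_j+\nabla h(\bar y_{j-1})-\nabla h(u_{j-1})+\Delta_j-\Delta_{j-1}}\alpha.
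$$

By (7) and $L\beta/\alpha=1/16$,

$$
8\|e_j\|\le\tfrac{17}{16}\|s_{j-1}\|+2\|e_{j-1}\|+(\|\eta_j\|+\|\Delta_j\|+\|\Delta_{j-1}\|)/\alpha.
$$

Write $|e|^2=\sum_{j=0}^tA_j\|e_j\|^2$, and likewise for the other sequences. A delay by one frame multiplies this norm by at most $(1-\beta)^{-1/2}\le8/7$. Minkowski's inequality gives

$$
8|e|\le\tfrac{17}{14}|s|+\tfrac{16}7|e|+\big(|\eta|+\tfrac{15}7|\Delta|\big)/\alpha,
$$

so $|e|\le|s|/4+|\eta|/(4\alpha)+3|\Delta|/(8\alpha)$. Since $\delta/\alpha^2=16\beta^2/\delta=1/(4L)$,

$$
\frac\delta8|e|^2\le\frac{3\delta}{128}|s|^2+\frac3{512L}|\eta|^2+\frac{\beta^2}\delta|\Delta|^2.
$$

Strong convexity gives $P_0\le\Lambda-\frac\delta8\|y\|^2$, and we have $\beta^2\|\Delta_0\|^2/\delta\le\Lambda$. Multiply (16) by $A_j$ and sum to obtain

$$
\begin{aligned}
A_t[f(\bar y_t)-f(y)]&-\sum_{j=0}^t\pi_j\langle g_j,y_j-y\rangle\le2A_0\Lambda-\frac{\delta\pi_0}8\|y\|^2\\
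&+\sum_{j=1}^t\pi_j\Big[\langle\Delta_j,y-y_j\rangle-\frac\delta4\|y-y_j\|^2+\frac\beta\delta\|\Delta_j\|^2-\frac\delta{16\beta}\|s_j\|^2\Big].
\end{aligned}\tag{17}
$$

*Step 3: a bound that is uniform in $y$.* For $j\ge1$, write $\Delta_j=\xi_j+\zeta_j$ with $\xi_j=\mathbb E[\Delta_j\mid\mathcal G_j]$, and set $\zeta_0=0$. Let $\chi=8\sigma^2/(\delta K)$, so that $\beta\varsigma_j^2=\delta\chi A_j^{-1/2}$. By Lemma 3(b),

$$
\langle\xi_j,y-y_j\rangle-\frac\delta8\|y-y_j\|^2\le\frac2\delta\|\xi_j\|^2\le\frac{\chi A_j^{-1/2}+\delta\|q_j\|^2}{81}. \tag{18}
$$

The remaining terms on the right of (17) that depend on $y$ are

$$
W=\sum_{j=0}^t\pi_j\Big[\langle\zeta_j,y-y_j\rangle-\frac\delta8\|y-y_j\|^2\Big].
$$

Apply (4) to the pairs $(\zeta_j,y_j)$ and $(y_j,y_j)$, noting that $y_j-\bar y_{j-1}=q_j+s_j$. This gives

$$
W=A_t\Big[\langle\bar\zeta_t,y-\bar y_t\rangle-\frac\delta8\|y-\bar y_t\|^2\Big]+(1-\beta)\sum_{j=1}^t\pi_j\Big[\langle\bar\zeta_{j-1}-\zeta_j,q_j+s_j\rangle-\frac\delta8\|q_j+s_j\|^2\Big].
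$$

The first bracket is at most $2\|\bar\zeta_t\|^2/\delta$. By Young's inequality and $\|q+s\|^2\ge\frac12\|q\|^2-\|s\|^2$, the second is at most

$$
\frac4\delta\|\bar\zeta_{j-1}\|^2-\langle\zeta_j,q_j\rangle-\frac\delta{32}\|q_j\|^2+\|\zeta_j\|\|s_j\|+\frac\delta{16}\|s_j\|^2.
$$

The terms in $s_j$ combine with the last term of (17):

$$
(1-\beta)\Big[\|\zeta_j\|\|s_j\|+\frac\delta{16}\|s_j\|^2\Big]-\frac{\delta\|s_j\|^2}{16\beta}\le(1-\beta)\Big[\|\zeta_j\|\|s_j\|-\frac{\delta\|s_j\|^2}{16\beta}\Big]\le\frac{4\beta}\delta\|\zeta_j\|^2.
$$

Now add (18), using (3), $1/81\le(1-\beta)/64$, and $(1-\beta)\pi_j=\pi_{j-1}$ for $j\ge2$. The right side of (17) is at most

$$
Z_t:=2A_0\Lambda+\chi+Z_t^{(1)}+Z_t^{(2)}+Z_t^{(3)}, \tag{19}
$$

where

$$
\begin{aligned}
Z_t^{(1)}&=\frac2\delta A_t\|\bar\zeta_t\|^2+\frac4\delta\sum_{j=1}^{t-1}\pi_j\|\bar\zeta_j\|^2,\\
Z_t^{(2)}&=\frac\beta\delta\sum_{j=1}^t\pi_j\big(\|\Delta_j\|^2+4\|\zeta_j\|^2\big),\\
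Z_t^{(3)}&=(1-\beta)\sum_{j=1}^t\pi_j\Big[-\langle\zeta_j,q_j\rangle-\frac\delta{64}\|q_j\|^2\Big].
\end{aligned}
$$

None of these depends on $y$ or $x_t$.

*Step 4: the penalty.* We have $g_j=\lambda\nabla p(x_j-y_j)$ for all $j\ge0$. By convexity,

$$
A_t\lambda[p(\bar x_t-\bar y_t)-p(x-y)]\le\sum_{j=0}^t\pi_j\langle g_j,(x_j-x)-(y_j-y)\rangle.
$$

Adding this to (17) and using (19) proves (10). ∎

## Appendix D. Proof of Lemma 5

If $\sigma=0$, then $Z_t\le2A_0\Lambda$ and both claims hold. Assume $\sigma>0$. In the repaired run, $\Delta_j$ and $g_j$ are bounded and (7) holds. By induction, the local iterates are bounded, so all expectations below exist. Also, $q_j$ is $\mathcal G_j$-measurable, and the $\zeta_j$ are martingale differences with conditional variances at most $\varsigma_j^2$.

*Expectation.* We have

$$
\sum_{j=1}^t\pi_j^2\varsigma_j^2=\delta\chi\sum_{j=1}^t\pi_jA_j^{1/2}\le V_t:=\delta\chi A_t^{3/2}.
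$$

Thus $\mathbb E\|\bar\zeta_t\|^2\le\delta\chi A_t^{-1/2}$. By (3), $\mathbb EZ_T^{(1)}\le10\chi$ and $\mathbb EZ_T^{(2)}\le10\chi$, while $\mathbb EZ_T^{(3)}\le0$. Hence $\mathbb EZ_T\le2A_0\Lambda+21\chi$, as claimed.

*Tail.* We use the Bernstein form of Pinelis' inequality [20, Theorem 3.4]. Suppose a martingale in a Hilbert space starts at zero, has increments of norm at most $a$, and has total conditional variance at most $V$. Then, with probability at least $1-2e^{-\ell}$, its norm never exceeds $\sqrt{2V\ell}+2a\ell/3$.

Since $\beta\le1/8$, (5) gives $\rho_j\le13\sqrt{\ell/\beta}\,\varsigma_j$. By Lemma 3(b), both $\|\Delta_j\|$ and $\|\zeta_j\|$ are at most $2\rho_j$.

For $Z^{(1)}$, the increments of $A_t\bar\zeta_t=\sum_{j\le t}\pi_j\zeta_j$ have norm at most $26\sqrt{\ell V_t}$. Outside an event of probability $2Te^{-\ell}$, we get $\|A_t\bar\zeta_t\|\le19\ell^{3/2}\sqrt{V_t}$ for all $t$. Then $Z_t^{(1)}\le3610\ell^3\chi$.

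For $Z^{(2)}$, the summands lie in $[0,a]$ with $a=3380\ell\chi$. Their conditional means sum to at most $10\chi$, and their conditional variances to at most $10\chi a$. Outside an event of probability $2e^{-\ell}$, we get $Z_t^{(2)}\le2524\ell^2\chi$ for all $t$.

For $Z^{(3)}$, put $\vartheta=1/(41472\ell\chi)$ and $X_j=-\vartheta\pi_j\langle\zeta_j,q_j\rangle$. Note that $\pi_j\varsigma_j^2\le\delta\chi$. We claim that

$$
\ln\mathbb E[e^{X_j}\mid\mathcal G_j]\le\vartheta\pi_j\delta\|q_j\|^2/64. \tag{20}
$$

There are two cases, according to which term attains the maximum in (5).

- If $\rho_j=36\sqrt\ell\varsigma_j$, then $X_j$ lies in an interval of length $2\vartheta\pi_j\rho_j\|q_j\|$. Hoeffding's lemma bounds the left side of (20) by $648\ell\vartheta^2\pi_j\delta\chi\|q_j\|^2$, which equals the right side.
- Otherwise $\rho_j\|q_j\|\le9\varsigma_j^2/\delta$, so $|X_j|\le18\vartheta\chi\le1$. Since $e^x\le1+x+x^2$ for $x\le1$, the left side is at most $\vartheta^2\pi_j\delta\chi\|q_j\|^2$, which is at most the right side.

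By (20), $\exp(\vartheta Z_t^{(3)}/(1-\beta))$ is a nonnegative supermartingale starting at one. Its maximal inequality gives $Z_t^{(3)}\le41472\ell^2\chi$ for all $t$, outside an event of probability $e^{-\ell}$.

Together, these bounds give $Z_t\le2A_0\Lambda+5\cdot10^4\ell^3\chi\le\tau$ for all $t$, with probability at least $1-(2T+3)e^{-\ell}$. ∎

## Appendix E. Proofs of Theorem 1 and Corollary 1

*The final reset.* For all $x$ and $y$,

$$
\psi_n(x,y)-\psi_n(x,0)\ge\frac{\delta_n}2\|y\|^2-(r+\sqrt{\delta_n\Lambda})\|y\|.
$$

So the reset never increases $F$ or any $F_b$. It also ensures $\|\nabla f_n(\hat w_n)\|+r\le3\kappa(r+\sqrt{\delta_n\Lambda})$.

*A sure bound.* For $\|b\|\le Br$ and any $w$,

$$
F_b(\hat w)-F_b(w)\le\big[f_0(\bar x_T)-f_0(w_0)+Qr\|\bar x_T-w_0\|\big]+\sum_{n=1}^N\big[f_n(\hat w_n)-f_n(w_n)+r\|\hat w_n-w_n\|\big].
$$

A $\delta$-strongly convex $f$ satisfies $f(z)-f(z')+c\|z-z'\|\le(\|\nabla f(z)\|+c)^2/(2\delta)$ for $c\ge0$. Apply this to each local term. For the server term, apply it at each $x_j$, where $\|\nabla f_0(x_j)\|\le Qr$, and average by convexity. On every path of Algorithm 1 we obtain

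$$
F_b(\hat w)-F_b(u(b))\le\bar D\qquad\text{whenever }\|b\|\le Br. \tag{21}
$$

*The repaired run.* Let $b_j=\sum_{n>N}g_{n,j}$, so that $\|b_j\|\le Br$ and $b=\bar b_T$. Jensen's inequality and strong convexity give

$$
f_0(\bar x_T)-f_0(w_0)\le\sum_{j=0}^T\pi_j\Big[\langle\nabla f_0(x_j),x_j-w_0\rangle-\frac{\delta_0}2\|x_j-w_0\|^2\Big].
$$

Add (10) for all honest workers, and use $\nabla f_0(x_j)+\sum_{n\le N}g_{n,j}=-b_j$, which also holds at $j=0$. For all $w$ simultaneously,

$$
F(\hat w)-F(w)\le\sum_{n=1}^NZ_{n,T}-\sum_{j=0}^T\pi_j\Big[\langle b_j,x_j-w_0\rangle+\frac{\delta_0}2\|x_j-w_0\|^2\Big]. \tag{22}
$$

Each bracket is at least $-B^2r^2/(2\delta_0)$. Alternatively, (9) for the Byzantine workers gives

$$
\sum_{j=0}^T\pi_j\langle b_j,x_j-w_0\rangle=\langle b,\bar x_T-w_0\rangle+\sum_{n>N}\operatorname{Cov}_T(g_n,x)\ge\langle b,\bar x_T-w_0\rangle-B\tau.
$$

Taking $w=u^*$ in the first case and $w=u(b)$ in the second, (22) yields

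$$
F(\hat w)-F(u^*)\le\frac{B^2r^2}{2\delta_0}+\sum_{n=1}^NZ_{n,T},\qquad
F_b(\hat w)-F_b(u(b))\le B\tau+\sum_{n=1}^NZ_{n,T}. \tag{23}
$$

*Coupling.* Run Algorithm 1 and the repaired run with the same randomness and attack until they first differ. Afterwards, let the attackers stay silent in the repaired run.

If $Z_{n,t}\le\tau$, then by Lemma 4 honest worker $n$ passes the test at every candidate $x_t$ tried in step 2. The runs therefore coincide unless a center or a copy is repaired, or some $Z_{n,t}$ exceeds $\tau$. By Lemmas 3 and 5, this has probability at most $N(4T+3)e^{-\ell}\le5NTe^{-\ell}$.

The left sides of (23) are nonnegative. By (21), their expectations under Algorithm 1 exceed those under the repaired run by at most $5NT\bar De^{-\ell}$. Lemma 5 and $2\Lambda\le T\bar D$ now give (11) and (13), and Lemma 2 gives (12). The upload count follows from Lemma 3(c) and $T\le9\sqrt\kappa\ell$. ∎

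*Proof of Corollary 1.* A frame takes at most $7/\gamma$ slots, and (7) always holds because $e^{-5}<1/64$. Appendix C applies for any $T$, with $\chi=0$ and $\Delta_j=0$ for $j\ge1$, and gives $Z_{n,t}\le\tau$. So no honest worker is frozen, and (23) bounds the tilted gap by $Q\tau=2Q\Lambda(1-\beta)^T$. ∎

## Appendix F. Proof of Theorem 2

(a) Write $x=u_0(b)$ and $g=b/B$, so that $\|g\|\le\lambda$. Put $y=x-\mu g/\lambda$. Let every Byzantine worker follow the algorithm with the loss $\tilde f(z)=\frac12\|z-y+g\|^2$. Then $\nabla\tilde f(y)=g=\lambda\nabla p(x-y)$.

Hence $u(b)$, extended by $B$ copies of $y$, is the penalized optimum for all $Q$ workers. By consistency, the server model converges to $x$ in probability. Since $F(w)\ge\Phi(w_0)$, Fatou's lemma gives $\liminf_KD_K\ge F(u(b))-F(u^*)$. Choose $b$ to attain $\Gamma(\lambda B)$.

(b) We use the usual indistinguishability argument, as in [4]. Let $H=N\lambda/\delta_0+\lambda/\delta+\mu$. All $Q$ workers follow the algorithm with losses $\frac\delta2(y-c_n)^2$. For $N$ of them $c_n\ge H$, and for the other $B$ we have $c_n\le-H$.

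In the first scenario, the $N$ workers with positive $c_n$ are honest. In the second, the honest workers are those with negative $c_n$ together with $N-B$ fixed others. The execution has the same law in both scenarios.

The optimality conditions give $u_n^*=c_n-\operatorname{sign}(c_n)\lambda/\delta$ in both cases. The server optimum is $N\lambda/\delta_0$ in the first and $(N-2B)\lambda/\delta_0$ in the second. By strong convexity,

$$
F(\hat w)-F(u^*)\ge\frac{\delta_0}2(\hat w_0-u_0^*)^2+\frac\delta2\sum_{n\text{ honest}}(\hat w_n-u_n^*)^2.
$$

Averaged over the two scenarios, the first term is at least $\lambda^2B^2/(2\delta_0)$. This settles the case $\sigma=0$.

For $\sigma>0$, draw the $c_n$ independently from smooth, compactly supported priors on their half-lines, with Fisher information $I$. Each gradient of worker $n$ is equivalent to an observation of $c_n$ with Gaussian noise of variance $\sigma^2/\delta^2$. By the van Trees inequality [21], the Bayes mean-square error is at least the reciprocal of the total Fisher information of data and prior. Thus $\mathbb E(\hat w_n-u_n^*)^2\ge(K\delta^2/\sigma^2+I)^{-1}$. Widening the priors sends $I$ to zero and proves (b). ∎

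## Appendix G. Proof of Proposition 1

All honest workers have the same iterates, which we index by $1$. The stepsizes of [1] are $\beta_k=2/(k+2)$, $\alpha_{0,k}=(k+2)^2/14+3/2$, and $\alpha_{1,k}=3(k+2)^2/14+1$. Put $g_k=p'(w_{0,k}-w_{1,k})$ and $b_k=\cos(\omega\ln k)$. On this instance, the recursions of [1] read

$$
\begin{aligned}
&u_{n,k}=(1-\beta_k)w_{n,k-1}+\beta_kv_{n,k-1},\\
&w_{0,k}=u_{0,k}-\frac{u_{0,k}}{\alpha_{0,k}},\qquad v_{0,k}=v_{0,k-1}-\frac{v_{0,k-1}+Ng_k+b_k}{1+\alpha_{0,k}\beta_k},\\
&w_{1,k}=u_{1,k}-\frac{u_{1,k}-g_k}{\alpha_{1,k}},\qquad v_{1,k}=v_{1,k-1}-\frac{v_{1,k-1}-g_k}{1+\alpha_{1,k}\beta_k}.
\end{aligned}
$$

These are convex combinations of bounded quantities, so all iterates are bounded. If $\limsup_kD_k\ge1/2$, there is nothing to prove. Otherwise $|w_{0,k}-w_{1,k}|<1$ for large $k$, so that $g_k=w_{0,k}-w_{1,k}$. Up to terms that vanish as $k\to\infty$,

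$$
\begin{aligned}
k(w_{n,k}-w_{n,k-1})&=2(v_{n,k}-w_{n,k}),\\
k(v_{0,k}-v_{0,k-1})&=-7(v_{0,k}+Ng_k+b_k),\\
k(v_{1,k}-v_{1,k-1})&=-\tfrac73(v_{1,k}-g_k).
\end{aligned}
$$

For a bounded sequence $z$, let $\mathcal L(z)=\lim(\ln K)^{-1}\sum_{k\le K}k^{-1-i\omega}z_k$. The limit is taken along one subsequence on which it exists for the four sequences $w_0,w_1,v_0,v_1$. Summation by parts gives $\mathcal L(k(z_k-z_{k-1}))=i\omega\mathcal L(z)$. Also $\mathcal L(b)=1/2$, because the partial sums of $k^{-1-2i\omega}$ are bounded.

Write $W_n=\mathcal L(w_n)$. The first relation gives $\mathcal L(v_n)=(1+i\omega/2)W_n$. With $\omega^2=14(N+1)$, the other two become

$$
\frac{9i\omega}{14}W_0-NW_1=-\frac12,\qquad \Big(-(3N+1)+\frac{13i\omega}{14}\Big)W_1=W_0.
$$

The second equation gives $N|W_1|\le|W_0|/3$. Since $\omega\ge\sqrt{28}$, the first then gives $\frac12\le(\frac{9\omega}{14}+\frac13)|W_0|\le\frac{5\omega}7|W_0|$. Thus $\limsup_k|w_{0,k}|\ge|W_0|\ge0.7/\omega$.

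Finally, for large $k$,

$$
D_k=\tfrac12w_{0,k}^2+\tfrac N2\big[w_{1,k}^2+(w_{0,k}-w_{1,k})^2\big]\ge\tfrac{N+2}4\,w_{0,k}^2.
$$

Therefore $\limsup_kD_k\ge0.49(N+2)/(56(N+1))>1/120$. ∎
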